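\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hfill$\blacksquare$}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator{\Test}{Test}

\begin{document}
\title{Momentum without Gain Inversion: Nonsmooth Nonconvex Optimization from Comparisons Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a $G$-Lipschitz function on $\R^d$, neither smooth nor convex, by a solver that can only ask which of two points is better. The goal is a $(\delta,\epsilon)$-Goldstein stationary point. To our knowledge, no polynomial query bound was known in this model. We regard comparisons as a fading channel that multiplies gradients by unknown positive gains, and we run a momentum method on its output without inverting the gains. The resulting Ordinal Momentum Search (OMS) algorithm finds a stationary point with constant probability after $O(dG^2\Delta/(\delta\epsilon^3))$ comparisons, where $\Delta$ is the initial gap. This equals the bound of Kornowski and Shamir for function values, with no logarithmic loss. A second version, a rank-based evolution strategy, tolerates arbitrary answers on pairs whose values differ by an inverse-polynomial amount. It attains the same bound when $d$ is at least of order $(G/\epsilon)^2\log(2G/\epsilon)$, and a polynomial bound in every dimension.
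\end{abstract}

\section{Introduction}

We study the optimization problem
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}F(\theta),
\end{equation}
in which $F$ is $G$-Lipschitz and bounded below, and has no other known structure. The solver never sees a value or a gradient of $F$. It submits two points and is told which has the smaller value. This feedback arises when a person ranks alternatives. It is also all that rank-based evolution strategies and many direct search methods use, and such methods are often chosen because the objective is rough.

Global minimization is intractable for this class. The usual goal is a $(\delta,\epsilon)$-stationary point: some convex combination of gradients taken within distance $\delta$ should have norm at most $\epsilon$. If the initial gap is $\Delta$, then $O(dG^2\Delta/(\delta\epsilon^3))$ function values suffice \cite{ks}. We ask whether any polynomial bound survives when values are replaced by comparisons.

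There are two obstacles. A Lipschitz function need not look linear at any scale fixed in advance, so comparing nearby points need not reveal the sign of a derivative. Moreover, comparisons do not reveal gradient norms, and an average of gradient directions can point the wrong way. For example, let $F(\theta)=\psi(\theta_1)+2\epsilon\theta_2$ in a large region, where $\psi'=1$ on a tenth of each short period and $\psi'=-1/100$ elsewhere. No point well inside the region is stationary. For small $\epsilon$, the mean gradient is close to $(0.091,0)$, whereas the mean normalized gradient is close to $(-0.8,0)$.

\subsection{Related work}

The notion of stationarity is due to Goldstein \cite{goldstein}. Zhang et al.\ \cite{zhang} gave a dimension-free first-order bound $\widetilde O(G^2\Delta/(\delta\epsilon^3))$. Davis et al.\ \cite{davis} obtained it with a standard oracle, and gave a cutting-plane method that is faster in low dimension. Cutkosky, Mehta and Orabona \cite{cmo} reached the same rate with stochastic gradients by a reduction to online learning. For function values, Lin, Zheng and Jordan \cite{lzj} proved a bound of order $d^{3/2}\delta^{-1}\epsilon^{-4}$, and Kornowski and Shamir \cite{ks} reached $d\delta^{-1}\epsilon^{-3}$. Xia and Yuan \cite{xy} showed that $\Omega(d\min\{\Delta/(\delta\epsilon),G^2/\epsilon^2\})$ exact values are needed in high dimension. All of these algorithms use the sizes of gradients or of value differences.

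Query bounds for comparisons have relied on further regularity. They cover smooth convex functions \cite{skm,rm}, smooth nonconvex functions \cite{stp,wang}, and preferences with convex and regular level sets \cite{sx}. The estimation of gradient directions in \cite{tao} also assumes smoothness. For Lipschitz functions, mesh adaptive direct search has asymptotic guarantees \cite{mads}, while the direct search bound in \cite{gv} requires values of a smoothed objective. Rank-based evolution strategies improve a quantile of the objective in the continuous-time, infinite-population limit \cite{igo}, which does not give a query bound.

The closest work is that of Chayti, El Bakkali and Saadi \cite{chayti}. They treat Lipschitz objectives under noisy comparisons whose probabilities depend on the value gap through a link function, and they estimate the gap itself. An exact comparison does not depend on the size of the gap, so this approach does not apply here.

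\subsection{Main Results}

Our starting point is the AGMA algorithm of Paul, Friedman and Cohen \cite{agma} for learning over wireless channels. Its server receives a noisy superposition of gradients, each multiplied by a positive fading gain. The gains are left uncorrected, the distorted vector drives a momentum recursion, and the analysis is built on that vector together with a guarding term. We apply this principle to \eqref{eq:problem}, since a vector assembled from comparisons is also a noisy gradient with an unknown positive gain. In \cite{agma} the gains are independent of the gradients and have a known mean. Here they are determined by $F$, and the example above shows that they do not average out. Our contributions are as follows.

First, we give a momentum rule that works for arbitrary gains. The received vector is divided by its correlation with the current momentum, and the divisor is kept above a guard level. A scalar inequality (Lemma~\ref{lem:scalar}) shows that, whatever the gain, either the objective decreases or the momentum approaches a good direction.

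Second, we implement the rule with two comparisons per iteration. This gives $O(dG^2\Delta/(\delta\epsilon^3))$ comparisons for constant failure probability (Theorem~\ref{th:exact}), which answers the question above. The bound has the same order as the function-value bound of \cite{ks}.

Third, we implement the rule by splitting a Gaussian population at its median (Theorem~\ref{th:rank}). This version needs only inverse-polynomial resolution. Its cost is obtained by replacing $d$ with $d+(G/\epsilon)^2\log(2G/\epsilon)$.

Several ingredients come from elsewhere. Probing a random point of each step and choosing steps by online gradient descent is the conversion of \cite{cmo}. Our rule is a gradient step on a truncated logarithm, and the scale invariance of logarithmic utility is familiar from portfolio selection \cite{cover} and from bargaining between gradients \cite{navon}. The one-bit direction estimate appears in \cite{skm}. That a Lipschitz function is nearly affine at most scales is the principle of quantitative differentiation \cite{dorronsoro}; we prove the version that we need. The use of the median as a potential is suggested by \cite{igo}.

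\section{Preliminaries}

Norms are Euclidean, $B(x,r)$ is a closed ball, and $\Pi$ is the projection onto $B(0,1)$. We write $\partial F$ for the Clarke subdifferential \cite{clarke}.

\begin{definition}
The Goldstein subdifferential of $F$ at $x$ is the compact convex set
\[
\partial_\delta F(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial F(y).
\]
The point $x$ is $(\delta,\epsilon)$-stationary, or simply stationary, if this set contains a vector of norm at most $\epsilon$.
\end{definition}

Near a nonstationary point, $F$ increases steadily along one direction. The next lemma extends this property to the whole space.

\begin{lemma}\label{lem:extension}
Let $F$ be $G$-Lipschitz and let $x$ be nonstationary. There are a unit vector $e$ and a $G$-Lipschitz function $\widehat F:\R^d\to\R$ such that $\widehat F=F$ on $B(x,\delta)$ and
\begin{equation}\label{eq:slope}
\widehat F(y+te)\ge\widehat F(y)+\epsilon t\qquad\text{for all }y\in\R^d,\ t\ge0.
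\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. The objects $e$ and $\widehat F$ are used only in the analysis.

\section{Oracle Model and Problem Statement}\label{sec:model}

The solver is given $G,\Delta,\delta,\epsilon>0$, a failure probability $p\in(0,1)$, and a point $x_1$ with $F(x_1)-\inf F\le\Delta$. We assume $\epsilon<G$, since otherwise every point is stationary. A comparison with resolution $\tau\ge0$ returns
\begin{equation}
\Comp(y,y')=\begin{cases}+1,&F(y)>F(y')+\tau,\\-1,&F(y)<F(y')-\tau.\end{cases}
\end{equation}
In the remaining case it returns either sign, chosen by an adversary who sees the past. Comparisons are \emph{exact} if $\tau=0$. The solver must output a single point that is stationary with probability at least $1-p$. Its cost is the number of comparisons.

\section{The Proposed Ordinal Momentum Search (OMS) Algorithm}

OMS consists of a momentum recursion and a \emph{receiver}. The receiver takes a point $z$ and a momentum vector $m$, makes comparisons near $z$, and returns a vector $v$. Define the guard level
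\begin{equation}
\kappa=\frac{\epsilon}{16G}.
\end{equation}
If $w$ denotes a local gradient multiplied by an unknown gain, the receiver aims to return
\begin{equation}\label{eq:rule}
v=\frac{w}{\max\{\ip{w}{m},\kappa\}}.
\end{equation}
Above the guard level this is the gradient of $\log\ip{w}{m}$ with respect to $m$, and the gain cancels.

Each receiver comes with a second-moment bound $V$, specified in Section~\ref{sec:analysis}. Set
\begin{equation}
K=\lceil4V\rceil,\qquad\beta=\frac{\delta}{2K},\qquad\eta=\frac1{2V},\qquad R=\Big\lceil\frac{64\Delta}{p\delta\epsilon}\Big\rceil.
\end{equation}
The momentum is restarted every $K$ iterations, at points $x_1,x_2,\dots$ that we call anchors. All random draws below are fresh and independent.

\medskip\noindent\textbf{Algorithm 1 (OMS).} For epochs $r=1,\dots,R-1$:
\begin{enumerate}
\item Set $\theta_0=x_r$ and $m_0=0$.
\item For $k=0,\dots,K-1$, draw $s_k$ uniformly from $[0,1]$ and set $z_k=\theta_k-s_k\beta m_k$. Obtain $v_k$ from the receiver at $(z_k,m_k)$, and update
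\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k-\beta m_k,\qquad m_{k+1}=\Pi(m_k+\eta v_k).
\end{equation}
\item Set $x_{r+1}=\theta_K$ if $\Comp(x_r,\theta_K)=+1$, and $x_{r+1}=x_r$ otherwise.
\end{enumerate}
Output $x_r$ for an index $r$ drawn uniformly from $\{1,\dots,R\}$.
\medskip

We use two receivers. In both, $U,U_1,U_2,\dots$ are uniform on the unit ball.

\medskip\noindent\textbf{The two-comparison receiver} has an integer parameter $J$, radii $\rho_1>\rho_2>\cdots$, and $\alpha=1/(2d)$.
\begin{enumerate}
\item Draw $j$ uniformly from $\{1,\dots,J\}$ and set $y=z+\sum_{i<j}\rho_iU_i$.
\item For $n\ne0$, let $\Test(n)$ be the following operation: draw a fresh $U$, set $y'=y+(1-\alpha)\rho_jU$, and return $\Comp(y'+\alpha\rho_jn/\|n\|,\,y')$.
\item Draw $\xi\sim\mathcal N(0,I_d)$, and draw $t$ uniformly from $[0,1]$. Compute
\[
b=\Test(\xi),\qquad b'=\Test(\kappa b\xi-tm).
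\]
Return $v=b\xi/\kappa$ if $b'=+1$, and $v=0$ otherwise.
\end{enumerate}
The first test orients $\xi$ uphill. The second keeps the result with a probability that performs the division in \eqref{eq:rule} on average, up to a constant factor.

\medskip\noindent\textbf{The rank receiver} has an even population size $N$ and a radius $\rho$.
\begin{enumerate}
\item Set $y=z+\rho U$ and draw $\xi_1,\dots,\xi_N\sim\mathcal N(0,I_d)$.
\item Split the probes $y+\rho\xi_i$ into the half with larger values ($b_i=+1$) and the half with smaller values ($b_i=-1$). Selection does this with $O(N)$ comparisons \cite{bfprt}. If inconsistent answers make it fail or exceed its worst-case budget, use any split.
\item Set $w=\frac1N\sum_ib_i\xi_i$ and return $v$ as in \eqref{eq:rule}.
\end{enumerate}

\section{Performance Analysis}\label{sec:analysis}

\subsection{Analyzing OMS under Exact Comparisons}

\begin{theorem}\label{th:exact}
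In the model of Section~\ref{sec:model} with $\tau=0$, run OMS with the two-comparison receiver and
\[
a=\Big(\frac{\kappa}{16}\Big)^2,\qquad J=\Big\lceil\frac{d}{(\kappa a)^4}\Big\rceil,\qquad
\rho_i=\frac{\kappa\delta}{8}\Big(\frac{\alpha}{\sqrt J}\Big)^{i-1},\qquad V=\frac d{\kappa^2}.
\]
The output is $(\delta,\epsilon)$-stationary with probability at least $1-p$. The number of comparisons is
\begin{equation}\label{eq:main}
(R-1)(2K+1)=O\Big(\frac{dG^2\Delta}{p\,\delta\epsilon^3}\Big).
\end{equation}
If the epochs are continued indefinitely, the expected total number of indices $r$ with $x_r$ nonstationary is at most $32\Delta/(\delta\epsilon)$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. We comment on three aspects of the result.

\subsubsection{Effect of losing the function values}
For constant $p$, the bound \eqref{eq:main} has the order of the bound in \cite{ks}. Two values simulate a comparison, so the factor $d$ is necessary by \cite{xy}. We do not prove that the dependence on $\delta$ and $\epsilon$ is optimal. Since OMS sees only the ordering, the theorem is unchanged if the oracle compares a strictly increasing, possibly discontinuous, transform of $F$.

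\subsubsection{Effect of the unknown gain}
Suppose that the solver also receives $h\nabla F(y)$ at points of differentiability, with an arbitrary unknown $h>0$ at each query. Take $y=z+(\kappa\delta/4)U$, and use the normalized received vector as $w$ in \eqref{eq:rule}, with $w=0$ if it vanishes. Lemma~\ref{lem:scalar} with $A=\epsilon/\|\nabla F(y)\|$ shows that Definition~\ref{def:adm} holds for $V=\kappa^{-2}$ and $H(z)=\E\widehat F(y)$. By Lemma~\ref{lem:epoch}, $O(G^2\Delta/(p\delta\epsilon^3))$ faded gradients and one comparison per epoch then suffice. Thus the first-order rate of \cite{zhang,cmo} survives arbitrary positive fading.

\subsubsection{Effect of the probing radii}
The parameter $J$ does not enter the query count. It is polynomial in $d$ and $G/\epsilon$, so $\log(\delta/\rho_J)$ is polynomial as well. However, $\rho_J$ itself is exponentially small, and the oracle must resolve very small differences. The next theorem removes this requirement.

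\subsection{Analyzing OMS under Comparisons with Finite Resolution}

\begin{theorem}\label{th:rank}
In the model of Section~\ref{sec:model}, run OMS with the rank receiver, an even $N$ with $N/\ln(2N)\ge144/\kappa^2$, and
\[
\rho=\frac{\kappa\delta}{48\sqrt{Nd}},\qquad V=\frac{3+2d/N}{\kappa^2}.
\]
Suppose that
\begin{equation}\label{eq:tau}
\tau\le\min\Big\{\frac{\kappa^2\epsilon\rho}{64N^2},\ \frac{p\delta\epsilon}{64}\Big\}.
\end{equation}
Then the output is $(\delta,\epsilon)$-stationary with probability at least $1-p$. The numbers of iterations and of comparisons are, respectively,
\[
O\Big(\Big(1+\frac dN\Big)\frac{G^2\Delta}{p\,\delta\epsilon^3}\Big)
\qquad\text{and}\qquad
O\Big(\frac{(d+N)G^2\Delta}{p\,\delta\epsilon^3}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:rank}.

\subsubsection{Effect of the population size}
The smallest allowed $N$ is $O((G/\epsilon)^2\log(2G/\epsilon))$. When $d$ exceeds it, one may take $N$ of order $d$. The query count is then of order \eqref{eq:main}, and the number of iterations does not depend on the dimension. The population plays the role of the network in \cite{agma}: enlarging it suppresses the additive error while the gain stays uncorrected.

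\subsubsection{Effect of unreliable answers}
For these population sizes, the threshold \eqref{eq:tau} is inverse polynomial in the parameters. We have not optimized its exponents. Both theorems also tolerate independent flips of the answers with probability at most $1/2-\nu$. If $Q$ is the query count, repeat each comparison $O(\nu^{-2}\log(2Q/p))$ times and take the majority. By Hoeffding's inequality and a union bound, this adds at most $p$ to the failure probability.

\section{Conclusion}

Comparisons suffice to find Goldstein stationary points of arbitrary Lipschitz functions, at the rate $d\delta^{-1}\epsilon^{-3}$ known for function values. The method treats the missing gradient norms as fading gains and never estimates them. Two questions remain: whether this rate is optimal, and whether the additional cost of finite resolution in low dimension can be removed.

\section{Appendix}

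We first reduce both theorems to a property of the receiver, and then verify that property for each receiver.

\subsection{Lemmas and Remarks}\label{app:lemmas}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $f$ is Lipschitz, then $f(y)-f(y')=\ip{g}{y-y'}$ for some Clarke subgradient $g$ at a point of the segment $[y,y']$ (Lebourg's theorem \cite{clarke}).
\item[(F2)] A Lipschitz $f$ is differentiable almost everywhere. For $\rho>0$, the function $y\mapsto\E f(y+\rho U)$ is continuously differentiable, with gradient $\E\nabla f(y+\rho U)$.
\item[(F3)] If a set has standard Gaussian measure $1/2$, its $s$-neighborhood has measure at least $\Phi(s)$, where $\Phi$ is the standard normal distribution function \cite{ledoux}.
\item[(F4)] The operator norm of a $d\times N$ standard Gaussian matrix $\Xi$ has mean at most $\sqrt N+\sqrt d$ \cite{vershynin} and variance at most $1$ (Gaussian Poincar\'e inequality \cite{ledoux}). Hence $\E\|\Xi\|^2\le3N+2d$.
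\end{enumerate}

\emph{Proof of Lemma~\ref{lem:extension}:}
Let $g^*$ be the element of least norm in $\partial_\delta F(x)$, and let $e=g^*/\|g^*\|$. Every $g\in\partial_\delta F(x)$ satisfies $\|g\|\le G$ and $\ip ge\ge\|g^*\|>\epsilon$. Define
\[
\sigma(n)=\max_{g\in\partial_\delta F(x)}\ip gn,\qquad
\widehat F(y)=\min_{y'\in B(x,\delta)}\{F(y')+\sigma(y-y')\}.
\]
By (F1), $F(y)\le F(y')+\sigma(y-y')$ for $y,y'$ in the ball, so $\widehat F=F$ there. Since $\sigma$ is subadditive, $\widehat F(y)-\widehat F(y')\le\sigma(y-y')$ for all $y,y'\in\R^d$. The claims follow from $\sigma(n)\le G\|n\|$ and $\sigma(-te)\le-\epsilon t$. \qed

\medskip
The next inequality removes the gain. In its applications, $A$ is $\epsilon$ times the unknown gain and $c$ is the correlation of the received vector with the momentum.

\begin{lemma}\label{lem:scalar}
Let $A\ge8\kappa$ and $c\in\R$, and let $\varphi$ satisfy $\frac12\le\varphi\max\{c,\kappa\}\le1$. Then
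\[
\varphi(A-c)+\frac{4c}A\ge\frac74.
\]
\end{lemma}

\emph{Proof:}
If $c\ge\kappa$, the left side is at least $\frac A{2c}-1+\frac{4c}A\ge2\sqrt2-1>\frac74$. If $c<\kappa$, then $A-c>0$ and $\varphi\ge\frac1{2\kappa}\ge\frac4A$, so the left side is at least $4$. \qed

\begin{definition}\label{def:adm}
A receiver is $V$-admissible if the following holds for every nonstationary $x$, with $e$ and $\widehat F$ as in Lemma~\ref{lem:extension}. There is a continuously differentiable $H$ with $|H-\widehat F|\le\delta\epsilon/64$ such that, for every $z\in B(x,\delta/2)$, every $\|m\|\le1$ and every past history, the output satisfies
\begin{equation}\label{eq:adm}
\E\|v\|^2\le V,\qquad\E\ip v{e-m}+\frac4\epsilon\ip{\nabla H(z)}m\ge1.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:epoch}
Let the epochs of OMS be continued indefinitely with a $V$-admissible receiver. For every $T\ge1$,
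\begin{equation}\label{eq:count}
\sum_{r=1}^T\Pr\{x_r\text{ is nonstationary}\}\le\frac{32(\Delta+T\tau)}{\delta\epsilon}.
\end{equation}
In particular, if $\tau\le p\delta\epsilon/64$, the output of Algorithm 1 is stationary with probability at least $1-p$.
\end{lemma}

\emph{Proof:}
Condition on the history up to an epoch whose anchor $x$ is nonstationary. Since $\|m_k\|\le1$ and $K\beta=\delta/2$, all $\theta_k$ and $z_k$ lie in $B(x,\delta/2)$. The projection is nonexpansive and fixes $e$, so
\[
\|m_{k+1}-e\|^2\le\|m_k-e\|^2-2\eta\ip{v_k}{e-m_k}+\eta^2\|v_k\|^2.
\]
Summing over $k$ and using $\|m_0-e\|=1$ gives
\[
\sum_{k<K}\E\ip{v_k}{e-m_k}\le\frac1{2\eta}+\frac{\eta KV}2=V+\frac K4\le\frac K2.
\]
Together with \eqref{eq:adm}, this yields $\sum_{k<K}\E\ip{\nabla H(z_k)}{m_k}\ge K\epsilon/8$. Given the past, $z_k$ is uniform on the segment from $\theta_k$ to $\theta_{k+1}$. The fundamental theorem of calculus therefore gives
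\[
\E[H(\theta_0)-H(\theta_K)]=\beta\sum_{k<K}\E\ip{\nabla H(z_k)}{m_k}\ge\frac{\delta\epsilon}{16}.
\]
Since $|H-F|\le\delta\epsilon/64$ on the ball, $\E F(\theta_K)\le F(x)-\delta\epsilon/32$.

In every epoch, stationary or not, the last comparison ensures $F(x_{r+1})\le\min\{F(x_r),F(\theta_K)\}+\tau$. Removing the conditioning,
\[
\E[F(x_{r+1})-F(x_r)]\le\tau-\frac{\delta\epsilon}{32}\Pr\{x_r\text{ is nonstationary}\}.
\]
Summing and using $F(x_{T+1})\ge F(x_1)-\Delta$ proves \eqref{eq:count}. For the last claim, take $T=R$ and divide by $R$. The right side is then at most $p/2+p/2$. \qed

\subsection{Proof of Theorem \ref{th:exact}}\label{app:exact}

The query count follows from $R-1\le64\Delta/(p\delta\epsilon)$ and $K=\lceil1024\,dG^2/\epsilon^2\rceil$. By Lemma~\ref{lem:epoch}, the other claims follow once the receiver is shown to be admissible. Clearly $\E\|v\|^2\le\E\|\xi\|^2/\kappa^2=V$.

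Fix $x,e,\widehat F,z,m$ as in Definition~\ref{def:adm}. Consecutive radii have ratio $\alpha/\sqrt J\le1/2$, so $\sum_i\rho_i\le\kappa\delta/4$. Hence every probe lies in $B(x,\delta)$, where $F=\widehat F$.

\medskip\noindent\emph{Step 1: Constructing a martingale of gradients across scales.}
For $i=0,\dots,J$, define
\[
F_i(\theta)=\E\widehat F\Big(\theta+\sum_{l=i+1}^{J+1}\rho_lU_l\Big),\qquad
g_i=\nabla F_i\Big(z+\sum_{l\le i}\rho_lU_l\Big).
\]
By (F2) and \eqref{eq:slope}, each $F_i$ is continuously differentiable, with $\|\nabla F_i\|\le G$ and $\ip{\nabla F_i}e\ge\epsilon$. Take $H=F_0$. Then $|H-\widehat F|\le G\kappa\delta/4=\delta\epsilon/64$.

Since $\nabla F_{i-1}(\theta)=\E\nabla F_i(\theta+\rho_iU)$, the sequence $(g_i)$ is a martingale. Its increments are orthogonal, so
\[
\sum_{i=1}^J\E\|g_i-g_{i-1}\|^2\le\E\|g_J\|^2\le G^2.
\]
For the pair $(j,y)$ drawn by the receiver, put
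\[
g=\nabla F_{j-1}(y),\qquad\omega=\E_U\|\nabla F_j(y+\rho_jU)-g\|.
\]
Both are functions of $(j,y)$. The martingale property and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:g}
\E g=\nabla H(z),\qquad\epsilon\le\ip ge\le\|g\|\le G,\qquad\E\omega\le\frac G{\sqrt J}.
\end{equation}

\noindent\emph{Step 2: Bounding the error of one test.}
Condition on everything that precedes a call $\Test(n)$, and let $\bar n=n/\|n\|$. The answer is the sign of
\[
D=\frac{F(y'+\alpha\rho_j\bar n)-F(y')}{\alpha\rho_j}
\]
whenever $D\ne0$. We have $|F_j-\widehat F|\le G\sum_{l>j}\rho_l\le2G\alpha\rho_j/\sqrt J$. Thus $D$ is within $4G/\sqrt J$ of
\[
\int_0^1\ip{\nabla F_j(y'+s\alpha\rho_j\bar n)}{\bar n}\,ds.
\]
For each $s\in[0,1]$, the point $y'+s\alpha\rho_j\bar n$ is uniform on a ball of radius $(1-\alpha)\rho_j$ inside $B(y,\rho_j)$. That ball occupies a fraction $(1-\alpha)^d\ge1/2$ of $B(y,\rho_j)$. Therefore the error $\mathcal E=|D-\ip g{\bar n}|$ has conditional mean at most $2\omega+4G/\sqrt J$.

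The vector $\xi$ is independent of $(j,y)$, and $\E(1+\|\xi\|)\le2\sqrt d$. By \eqref{eq:g}, each of the two tests satisfies
\begin{equation}\label{eq:err}
\E[(1+\|\xi\|)\mathcal E]\le\frac{12G\sqrt d}{\sqrt J}\le12G\kappa^2a^2\le\epsilon\kappa a^2.
\end{equation}
The test returns $\sign\ip gn$ whenever $\|n\|\mathcal E<|\ip gn|$.

\medskip\noindent\emph{Step 3: Coupling with an ideal receiver.}
Let $u=g/\|g\|$, $Z=\ip u\xi$ and $c=\ip um$. Given $(j,y,t)$, the variable $Z$ is standard normal. If both tests return $\sign\ip gn$, the output equals
\[
v^\circ=\frac1\kappa\,\mathbf 1\{\kappa|Z|>tc\}\,\sign(Z)\,\xi.
\]
The density of $|Z|$ is at most $1$. So, outside an event of probability at most $3a$, we have $|Z|>a$ and $\big||Z|-tc/\kappa\big|>a$. In that case the first test has $|\ip gn|>\epsilon\kappa a$, and so does the second if the first is answered correctly. Both tests have $\|n\|\le1+\|\xi\|$. A wrong answer therefore requires $(1+\|\xi\|)\mathcal E\ge\epsilon\kappa a$ in one of the tests. By \eqref{eq:err} and Markov's inequality, this has probability at most $a$ for each test. Hence $\Pr\{v\ne v^\circ\}\le5a$.

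We always have $|\ip{v-v^\circ}{e-m}|\le2|\ip\xi{e-m}|/\kappa$, and $\|e-m\|\le2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bias}
\E|\ip{v-v^\circ}{e-m}|\le\frac{4\sqrt{5a}}\kappa=\frac{\sqrt5}4<\frac34.
\end{equation}

\noindent\emph{Step 4: Computing the mean of the ideal receiver.}
Condition on $(j,y)$. The component of $\xi$ orthogonal to $u$ is centered and independent of $(Z,t)$. Thus
\[
\E[v^\circ\mid j,y]=\varphi u,\qquad\varphi=\frac1\kappa\E[|Z|q(Z)],
\]
where $q(Z)=1$ if $c\le0$, and $q(Z)=\min\{1,\kappa|Z|/c\}$ if $c>0$.

Let $\bar c=\max\{c,\kappa\}$. If $c\le\kappa$, then $\varphi\le\E|Z|/\kappa\le1/\bar c$. If $c>\kappa$, then $\varphi\le\E Z^2/c=1/\bar c$. In both cases $q(Z)\ge(\kappa/\bar c)\min\{1,|Z|\}$. Gaussian integration by parts then gives
\[
\varphi\bar c\ge\E[|Z|\min\{1,|Z|\}]=\Pr\{|Z|\le1\}>\tfrac12.
\]

\noindent\emph{Step 5: Establishing admissibility.}
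Put $A=\epsilon/\|g\|$. By \eqref{eq:g}, $A\ge16\kappa$ and $\ip ue\ge A$. Also $\frac4\epsilon\ip gm=4c/A$. Step 4 and Lemma~\ref{lem:scalar} give
\[
\E[\ip{v^\circ}{e-m}\mid j,y]+\frac4\epsilon\ip gm\ge\varphi(A-c)+\frac{4c}A\ge\frac74.
\]
Average over $(j,y)$, use $\E g=\nabla H(z)$, and apply \eqref{eq:bias}. This proves \eqref{eq:adm}. \qed

\subsection{Proof of Theorem \ref{th:rank}}\label{app:rank}

The counts follow from the definitions of $R$ and $K$, since an iteration makes $O(N)$ comparisons. It remains to prove admissibility. Let $\Xi$ have columns $\xi_i$. For any signs $b_i$ we have $\|w\|\le\|\Xi\|/\sqrt N$, and $\|v\|\le\|w\|/\kappa$. So (F4) gives $\E\|v\|^2\le V$. Now fix $x,e,\widehat F,z,m$ as in Definition~\ref{def:adm}.

\medskip\noindent\emph{Step 1: Constructing the median potential.}
For $\xi\sim\mathcal N(0,I_d)$, let $P(y,t)=\Pr\{\widehat F(y+\rho\xi)\le t\}$. Given the component of $\xi$ orthogonal to $e$, the value $\widehat F(y+\rho\xi)$ is a continuous increasing function of $\ip\xi e$ with slope at least $\epsilon\rho$. Hence $P(y,\cdot)$ is continuous and strictly increasing, and for every $t$,
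\begin{equation}\label{eq:small}
\Pr\{|\widehat F(y+\rho\xi)-t|\le\tau\}\le\frac{\tau}{\epsilon\rho}.
\end{equation}
Define $M(y)$ by $P(y,M(y))=1/2$. Using the same $\xi$ at two points shows that $M$ is $G$-Lipschitz and satisfies \eqref{eq:slope}. Since $\Pr\{\|\xi\|\le2\sqrt d\}\ge3/4$, we also have $|M-\widehat F|\le2G\rho\sqrt d$.

Take $H(\theta)=\E M(\theta+\rho U)$. Then $|H-\widehat F|\le3G\rho\sqrt d\le\delta\epsilon/64$. By (F2), $H$ is continuously differentiable, $M$ is almost surely differentiable at the receiver's point $y=z+\rho U$, and $\E\nabla M(y)=\nabla H(z)$.

\medskip\noindent\emph{Step 2: Identifying the fading gain.}
Define
\[
S(y)=\E\big[\sign\big(\widehat F(y+\rho\xi)-M(y)\big)\,\xi\big].
\]
We claim that wherever $M$ is differentiable,
\begin{equation}\label{eq:gain}
S(y)=h(y)\nabla M(y)\qquad\text{with}\qquad h(y)\ge\frac1{2G}.
\end{equation}
Differentiating the Gaussian kernel gives
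\[
\nabla_yP(y,t)=\frac1\rho\E[\mathbf 1\{\widehat F(y+\rho\xi)\le t\}\,\xi].
\]
This is jointly continuous in $(y,t)$ by dominated convergence, because the value distribution has no atoms. At $t=M(y)$ it equals $-S(y)/(2\rho)$. For any vector $n$ we have $P(y+sn,M(y+sn))=1/2$. The mean value theorem in the first argument therefore gives, as $s\to0$,
\begin{equation}\label{eq:implicit}
P(y,M(y+sn))-P(y,M(y))=\frac s{2\rho}\ip{S(y)}n+o(s).
\end{equation}
The map $s\mapsto M(y+se)$ is a homeomorphism of $\R$ with derivative at least $\epsilon$ at $0$. So \eqref{eq:implicit} with $n=e$ shows that $P(y,\cdot)$ has a finite derivative $\ell$ at $M(y)$. The chain rule applied to \eqref{eq:implicit} for general $n$ now gives $S(y)=2\rho\ell\,\nabla M(y)$.

By (F3) and the Lipschitz property, $P(y,M(y)+G\rho s)\ge\Phi(s)$ for $s\ge0$. Thus $G\rho\ell\ge1/\sqrt{2\pi}$, and $h(y)=2\rho\ell\ge1/(2G)$. This proves \eqref{eq:gain}.

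\medskip\noindent\emph{Step 3: Bounding the additive error.}
Condition on $y$. We show that every fixed $n$ with $\|n\|\le1$ satisfies
\begin{equation}\label{eq:additive}
\E|\ip{w-S(y)}n|\le\frac\kappa2.
\end{equation}
Let $\mathcal B$ be the event that some $\rho\|\xi_i\|$ exceeds $\delta/4$, or that two of the values $\widehat F(y+\rho\xi_i)$ are within $\tau$ of each other. Markov's inequality, \eqref{eq:small} and \eqref{eq:tau} give
\[
\Pr(\mathcal B)\le\frac{16N\rho^2d}{\delta^2}+\frac{N^2\tau}{2\epsilon\rho}
\le\frac{\kappa^2}{144}+\frac{\kappa^2}{128}\le\frac{\kappa^2}{64}.
\]
Since $\rho\le\delta/4$, outside $\mathcal B$ all probes lie in $B(x,\delta)$ and every comparison is answered according to $\widehat F$.

Let $b_i^\circ=\sign(\widehat F(y+\rho\xi_i)-M(y))$ and $w^\circ=\frac1N\sum_ib_i^\circ\xi_i$. This is an average of independent vectors with mean $S(y)$, so $\E|\ip{w^\circ-S(y)}n|\le1/\sqrt N$.

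The number $N_+$ of positive $b_i^\circ$ is binomial with parameters $N$ and $1/2$. Outside $\mathcal B$, the signs $b_i$ and $b_i^\circ$ differ in exactly $|N_+-N/2|$ places. Jensen's inequality and $\E\exp(\ip{\xi_i}n^2/4)\le\sqrt2$ give $\E\max_i\ip{\xi_i}n^2\le4\ln(2N)$. By the Cauchy--Schwarz inequality,
\[
\E\big[|\ip{w-w^\circ}n|\mathbf 1_{\mathcal B^c}\big]\le\frac2N\sqrt{\frac N4}\sqrt{4\ln(2N)}=2\sqrt{\frac{\ln(2N)}N}.
\]
On $\mathcal B$ we use $|\ip{w-w^\circ}n|\le\frac2N\sum_i|\ip{\xi_i}n|$. The right side has second moment at most $4$, so this event contributes at most $2\sqrt{\Pr(\mathcal B)}\le\kappa/4$. The three contributions add up to at most $3\sqrt{\ln(2N)/N}+\kappa/4\le\kappa/2$, which is \eqref{eq:additive}.

\medskip\noindent\emph{Step 4: Establishing admissibility.}
Put $A=h(y)\epsilon$, $c=\ip wm$ and $\varphi=1/\max\{c,\kappa\}$, so that $v=\varphi w$. By \eqref{eq:gain} and $\ip{\nabla M(y)}e\ge\epsilon$,
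\[
A\ge8\kappa,\qquad\ip{S(y)}e\ge A,\qquad\frac4\epsilon\ip{\nabla M(y)}m=\frac4A\ip{S(y)}m.
\]
Using $\varphi\le1/\kappa$ and $4/A\le1/(2\kappa)$, we obtain
\[
\ip v{e-m}+\frac4\epsilon\ip{\nabla M(y)}m
\ge\varphi(A-c)+\frac{4c}A-\frac{|\ip{w-S(y)}e|}\kappa-\frac{|\ip{w-S(y)}m|}{2\kappa}.
\]
By Lemma~\ref{lem:scalar} and \eqref{eq:additive}, the conditional mean of the right side is at least $\frac74-\frac12-\frac14=1$. Averaging over $y$ proves \eqref{eq:adm}, and Lemma~\ref{lem:epoch} completes the proof. \qed

\end{document}
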